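# An Exact Sampling Criterion for Random Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**— Nedić proved that relaxed projections onto i.i.d. sampled convex sets, with nonsummable and square summable stepsizes, converge almost surely exactly when the mean squared distance to the sets has a minimizer, and that the limit is then a minimizer. We determine all sampling rules and diminishing stepsizes for which this conclusion holds. For $m\ge3$ sets with weights $\mu$, it holds for every choice of the sets if and only if $\sum_k\alpha_k\|q_{k-1}-\mu\|^2<\infty$ almost surely. Here $q_k$ is the empirical distribution of the sampled indices, discounted by the stepsizes $\alpha_k$. We prove the corresponding criterion for arbitrary index spaces, with no independence, stationarity or regularity assumption. In particular, pairwise independence suffices in Nedić's theorem. For i.i.d. samples, square summability is necessary, even for three compact sets in $\mathbb R^3$.

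**Index Terms**— Convex feasibility, random projection, dependent sampling, stepsize conditions.

## I. INTRODUCTION

When closed convex sets have no common point, a natural substitute is a minimizer of the mean squared distance to them. One can look for it by sampling a set at each iteration and moving a fraction $\alpha_k$ of the way toward that set. Nedić [13, Propositions 2 and 3] showed that this method also tests solvability. The iterates converge almost surely to a minimizer if one exists, and they do not converge otherwise. Her theorem assumes i.i.d. samples and stepsizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Our aim is to find exactly what this conclusion requires. We replace independence and square summability by one condition: the discounted empirical distribution of the samples must approach the target distribution with an error that is square summable against the stepsizes.

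The main result is that this condition is sufficient (Theorem 1) and, once there are at least three indices, necessary (Theorem 2). The samples may be deterministic or arbitrarily dependent, and the stepsizes may be random and nonmonotone. It follows that the theorem of [13] holds for pairwise independent samples and, with suitable stepsizes, under long-range dependence. For finite index sets, one null set serves all problems at once. It also follows that the stepsize condition of [13] cannot be weakened for i.i.d. samples. For example, $\alpha_k=k^{-1/2}$ fails.

The closest recent work is that of Madariaga [10], who adds a hard constraint and proves convergence of the iterates, still for i.i.d. samples and square summable stepsizes. Sufficient conditions are known for cyclic orders [3], Markov sampling [14] and reshuffling [11]. For stochastic approximation toward a unique root, Laruelle and Pagès [9] treat general averaging sequences, and Wang, Chong and Kulkarni [16] give necessary and sufficient conditions on the noise. The latter amount to the averaged noise tending to zero. This is not enough here, because the iterates can drift along the solution set. Noise-induced drift of this kind is known in smooth settings [7].

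Our negative results are related to the example of Cominetti, Roshchina and Williamson [4], which disproves a conjecture of De Pierro [5] on cyclic projections. It consists of three compact sets in $\mathbb R^3$ with a segment of minimizers, and it gives divergence for specially chosen stepsizes. We also use a segment of minimizers in $\mathbb R^3$, but the stepsizes and the sampling rule are prescribed in advance. Rates for intersecting sets [12], [15] and convergence in distribution for constant stepsizes [6] are separate questions.

Section II introduces the sampling condition. Section III proves that it is sufficient, and Section IV that it is necessary. Section V treats specific sampling rules and gives a convergence rate. Section VI contains closing remarks.

*Notation.* For a measure $q$ we write $q(\varphi)=\int\varphi\,dq$. The Euclidean projection on a closed convex set $Y$ is $\Pi_Y$. We use the following standard facts [2]. We have $(x-\Pi_Y[x])^T(y-\Pi_Y[x])\le0$ for $y\in Y$. Both $\Pi_Y$ and $I-\Pi_Y$ are firmly nonexpansive. The gradient of $\frac12\mathrm{dist}^2(x,Y)$ is $x-\Pi_Y[x]$.

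## II. PROBLEM, ALGORITHM, SAMPLING CONDITION

Let $(\mathscr I,\mu)$ be a probability space. A *family* is a collection of nonempty closed convex sets $X_\omega\subseteq\mathbb R^n$, $\omega\in\mathscr I$, such that $\Pi_\omega[x]=\Pi_{X_\omega}[x]$ is measurable in $\omega$ and

$$\mathscr R(x)=\frac12\int \mathrm{dist}^2(x,X_\omega)\,d\mu(\omega)\tag{1}$$

is finite. The function $\mathscr R$ is convex, with $\nabla\mathscr R(x)=x-\mu(\Pi[x])$. Its infimum is $\mathscr R^*$, and its set of minimizers is $X^*$. The method is

$$x_k=(1-\alpha_k)x_{k-1}+\alpha_k\Pi_{\omega_k}[x_{k-1}],\qquad k\ge1,\tag{2}$$

where $\{(\alpha_k,\omega_k)\}$ is a given random sequence, the same for all families. The following assumption is in force throughout.

**Assumption 1:** We have $0<\alpha_k\le1$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Also, $\Pr\{\omega_k\in N\}=0$ whenever $\mu(N)=0$.

We say that the method *decides* a family if the following holds almost surely (a.s.), for every $x_0$: the iterates converge to a point of $X^*$ if $X^*\ne\emptyset$, and they do not converge if $X^*=\emptyset$.

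Define probability measures $q_k$ and errors $e_k$ by

$$q_0=\mu,\qquad q_k=(1-\alpha_k)q_{k-1}+\alpha_k\delta_{\omega_k},\qquad e_k(\varphi)=q_k(\varphi)-\mu(\varphi).$$

Call $\varphi$ *tracked* if $\sum_k\alpha_k|e_{k-1}(\varphi)|^2<\infty$ a.s. The tracked functions form a linear space that contains the constants.

**Condition (T):** Every $\varphi\in L^2(\mu)$ is tracked.

Whenever $\mathscr I=\{1,\dots,m\}$, we assume that every index has positive weight. Condition (T) then says that, almost surely,

$$\sum_{k\ge1}\alpha_k\|q_{k-1}-\mu\|^2<\infty.\tag{3}$$

We need two facts about discounted averages.

**Lemma 1:** Let $s_k=(1-\alpha_k)s_{k-1}+\alpha_kc_k$. If $c_k\to0$, then $s_k\to0$. Moreover,
$$\sum\alpha_k\|s_{k-1}\|^2\le\|s_0\|^2+\sum\alpha_k\|c_k\|^2.$$

*Proof:* For $k>l$ we have $\|s_k\|\le\|s_l\|\prod_{j=l+1}^k(1-\alpha_j)+\sup_{j>l}\|c_j\|$, and the product tends to zero. This gives the first claim. For the second, sum the inequalities $\|s_k\|^2\le(1-\alpha_k)\|s_{k-1}\|^2+\alpha_k\|c_k\|^2$. ∎

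**Lemma 2:** Under (T), $e_k(\varphi)\to0$ a.s. for every $\varphi\in L^2(\mu)$.

*Proof:* We may assume $\varphi\ge0$. Then $e_k=e_k(\varphi)$ satisfies $e_k\ge(1-\alpha_k)e_{k-1}-\alpha_k\mu(\varphi)$. Fix a path on which $\sum\alpha_ke_{k-1}^2<\infty$, so that $\liminf|e_k|=0$.

If $e_k\not\to0$, some interval $[a,b]$ with $a<b$ and $0\notin[a,b]$ is crossed downward infinitely often. Let $M=\mu(\varphi)+|a|+|b|$. A step that starts above $b$ ends at or above $b-M\alpha_k$. A step that starts in $[a,b]$ descends by at most $M\alpha_k$. Since $\alpha_k\to0$, in every late crossing the steps starting in $[a,b]$ have total stepsize at least $(b-a)/(2M)$. Each such crossing adds a fixed positive amount to $\sum\alpha_ke_{k-1}^2$, a contradiction. ∎

## III. EXISTENCE OF OPTIMAL SOLUTIONS

We first identify the possible limits of the method.

**Proposition 1:** Suppose $e_k(\varphi)\to0$ in probability for every $\varphi\in L^2(\mu)$. Then almost surely, for every $x_0$, if $\{x_k\}$ converges, its limit lies in $X^*$.

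*Proof:* A diagonal argument gives a subsequence along which, almost surely, $q_k(\Pi[x])\to\mu(\Pi[x])$ for all rational $x$. By nonexpansiveness this holds for all $x$. If $x_k\to\bar x$, apply Lemma 1 with
$$s_k=x_k-q_k(\Pi[\bar x]),\qquad c_k=\Pi_{\omega_k}[x_{k-1}]-\Pi_{\omega_k}[\bar x].$$
We get $s_k\to0$. Hence $\bar x=\mu(\Pi[\bar x])$, that is, $\nabla\mathscr R(\bar x)=0$. ∎

Now suppose $X^*\ne\emptyset$ and fix $z\in X^*$. Define

$$g_\omega=z-\Pi_\omega[z],\qquad a_\omega=\frac{g_\omega}{1+\|g_\omega\|},$$
$$c_\omega(x)=\Pi_\omega[x]-\Pi_\omega[z],\qquad d_\omega(x)=x-z-c_\omega(x),$$
$$H_\omega(x)=\mathrm{dist}^2(x,X_\omega)-\|g_\omega\|^2-2g_\omega^T(x-z).$$

Optimality of $z$ gives $\mu(g)=0$, so $\mu(H(x))=2(\mathscr R(x)-\mathscr R^*)$. Part (c) of the next lemma is the key property of distance functions. It says that $H$ controls displacement in the directions $g_\omega$, which are the directions in which sampling errors act.

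**Lemma 3:** For all $x$ and $\omega$:

(a) $H_\omega(x)=\|d_\omega(x)\|^2+2|g_\omega^Tc_\omega(x)|$.

(b) $\|c_\omega(x)\|^2\le\|x-z\|^2-H_\omega(x)$.

(c) $|a_\omega^T(x-z)|\le\sqrt{H_\omega(x)}+H_\omega(x)$.

In addition:

(d) For every probability measure $q$ on $\mathscr I$, the function $\sqrt{q(H(x))}$ is 1-Lipschitz in $x$.

(e) For $\mu$-almost every $\omega$, all $z'\in X^*$ satisfy $z'-\Pi_\omega[z']=g_\omega$ and $g_\omega^T(z'-z)=0$. For these $\omega$, neither $g_\omega$ nor $H_\omega$ depends on the choice of $z$.

*Proof:* Omit the arguments. We have $x-\Pi_\omega[x]=g+d$, so $H=\|d\|^2-2g^Tc$. The projection inequality gives $g^Tc\le0$ and $(g+d)^Tc\ge0$. The first of these proves (a). The second gives $\|c+d\|^2\ge\|c\|^2+H$, which is (b). Part (c) follows from $|a^T(c+d)|\le|g^Tc|+\|d\|$.

Since $\nabla H=2d$ and $\|d\|^2\le H$, the function $\sqrt{H+\epsilon}$ is 1-Lipschitz for each $\epsilon>0$. Letting $\epsilon\downarrow0$ and using Minkowski's inequality proves (d).

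For $z'\in X^*$ we have $\mu(H(z'))=0$. Using a countable dense subset of $X^*$, we see that $H_\omega$ vanishes on $X^*$ for almost every $\omega$. By (a), $d_\omega(z')=0$ and $g_\omega^Tc_\omega(z')=0$ for these $\omega$, which proves (e). ∎

The next proof shifts the iterates by the averaged noise, as in the perturbed-state method [8]. We add the empirical average of $H$ to the usual squared distance. This removes the need for conditional expectations.

**Proposition 2:** Let (T) hold and let $X^*\neq\emptyset$. Then almost surely, for every $x_0$, the iterates converge to a point of $X^*$.

*Proof:* Let $V$ be the orthogonal complement of the subspace $\{w:g_\omega^Tw=0\text{ for }\mu\text{-a.e. }\omega\}$. Then $g_\omega\in V$ for almost every $\omega$. Put $\eta_k=q_k(g)$. By Assumption 1, (T) and Lemma 2, almost every path has the following properties:

1. Each $\omega_k$ satisfies Lemma 3(e) and $g_{\omega_k}\in V$. In particular, $\eta_k\in V$.
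2. $\eta_k\to0$ and $\sum\alpha_k\|\eta_{k-1}\|^2<\infty$.
3. $q_k(|a^Tw|)\to\mu(|a^Tw|)$ and $\sqrt{q_k(H(w))}\to\sqrt{\mu(H(w))}$ for all rational $w$.

Fix such a path. The functions of $w$ in property 3 are 1-Lipschitz, so the convergence is uniform on bounded sets. Since $\mu(|a^Tw|)$ is a norm on $V$, there is a $\kappa$ such that, for all large $k$,

$$\|\Pi_V[w]\|\le\kappa\,q_k(|a^Tw|)\qquad\text{for all }w\in\mathbb R^n.\tag{4}$$

Define
$$y_k=x_k+\eta_k,\qquad U_k=q_k(H(y_k)).$$
Let $c_k,d_k,h_k$ be the values of $c_{\omega_k},d_{\omega_k},H_{\omega_k}$ at $x_{k-1}$. Adding (2) and $\eta_k=(1-\alpha_k)\eta_{k-1}+\alpha_kg_{\omega_k}$ gives

$$y_k-z=(1-\alpha_k)(y_{k-1}-z)+\alpha_kc_k,\qquad y_k-y_{k-1}=-\alpha_k(d_k+\eta_{k-1}).\tag{5}$$

By convexity and Lemma 3(b),
$$\|y_k-z\|^2\le\|y_{k-1}-z\|^2-\alpha_kh_k-2\alpha_k\eta_{k-1}^T(y_{k-1}-z)+\alpha_k\|\eta_{k-1}\|^2.$$
Relation (4), Lemma 3(c) and Jensen's inequality give, for large $k$,
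$$2|\eta_{k-1}^T(y_{k-1}-z)|\le2\kappa\|\eta_{k-1}\|\big(\sqrt{U_{k-1}}+U_{k-1}\big)\le\frac{U_{k-1}}{72}+144\kappa^2\|\eta_{k-1}\|^2,$$
where the last step uses $2\kappa\|\eta_{k-1}\|\le1/144$. Therefore,

$$\|y_k-z\|^2\le\|y_{k-1}-z\|^2-\alpha_kh_k+\frac{\alpha_k}{72}U_{k-1}+(1+144\kappa^2)\alpha_k\|\eta_{k-1}\|^2.\tag{6}$$

To estimate $U_k$, put $\beta_k=\sqrt{h_k}+\|\eta_{k-1}\|$. By (5) and Lemma 3(a), $\|y_k-y_{k-1}\|\le\alpha_k\beta_k$. By Lemma 3(d), $H_{\omega_k}(y_{k-1})\le\beta_k^2$. Another use of Lemma 3(d) yields
$$\sqrt{U_k}\le\big((1-\alpha_k)U_{k-1}+\alpha_k\beta_k^2\big)^{1/2}+\alpha_k\beta_k.$$
We square this, using $(A+B)^2\le(1+\alpha_k/2)A^2+(1+2/\alpha_k)B^2$ and $\alpha_k\le1$. The result is

$$U_k\le\Big(1-\frac{\alpha_k}2\Big)U_{k-1}+9\alpha_k\big(h_k+\|\eta_{k-1}\|^2\big).\tag{7}$$

By (6) and (7), the quantity $L_k=\|y_k-z\|^2+U_k/18$ satisfies, for large $k$,

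$$L_k\le L_{k-1}-\alpha_k\Big(\frac{h_k}2+\frac{U_{k-1}}{72}\Big)+(2+144\kappa^2)\alpha_k\|\eta_{k-1}\|^2.\tag{8}$$

The last term is summable. Hence $L_k$ converges and $\sum\alpha_k(h_k+U_{k-1})<\infty$. By (7), $U_k$ converges too, and its limit is zero because $\sum\alpha_k=\infty$. Thus $\|x_k-z\|$ converges. By Lemma 3(e), this holds on the same path for every $z\in X^*$.

The sequence $\{y_k\}$ is bounded and $U_k\to0$, so property 3 gives $\mathscr R(y_k)\to\mathscr R^*$. Hence $\{x_k\}$ has a cluster point in $X^*$. Taking that point as $z$ completes the proof. ∎

Lemma 2 and Propositions 1 and 2 together give the first half of the main result.

**Theorem 1:** Under Assumption 1 and Condition (T), method (2) decides every family, in every dimension.

## IV. NECESSITY OF THE SAMPLING CONDITION

For the converse we need at least three indices, in the following sense.

**Assumption 2:** The space $\mathscr I$ has a partition into measurable sets $A_1,A_2,A_3$ of positive measure.

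### A. Three Cones

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $x=(u,v)$. Let $\zeta(\omega)=e^{2\pi\mathrm i(j-1)/3}$ for $\omega\in A_j$. A *radius function* is a function $r\in L^2(\mu)$ with $r\ge1$ whose integrals over $A_1,A_2,A_3$ are equal. Then $\gamma=r\zeta$ has mean zero.

Let $K\subseteq\{\mathrm{Re}\,v\le0\}$ be a closed convex set containing the origin. The *family generated by $K$ and $r$* consists of the congruent sets
$$X_\omega=\{(u,\zeta(\omega)(v-r(\omega))):(u,v)\in K\}.$$
Its optimal set is

$$X^*=K\cap\{v=0\}.\tag{9}$$

Indeed, each point $x$ on the right has $x-\Pi_\omega[x]=(0,\gamma(\omega))$, which has mean zero. Conversely, let $(u,v)$ be optimal. Lemma 3(e) with $z=0$ shows that $v$ is orthogonal to all three cube roots of unity, so $v=0$. It also gives $(u,-\gamma(\omega))\in X_\omega$, so $(u,0)\in K$.

Write $r_k=r(\omega_k)$, $\zeta_k=\zeta(\omega_k)$, $\eta_k=q_k(\gamma)$ and $\tau_k=\mathrm{Im}(\bar\zeta_k\eta_{k-1})$. The event
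$$G_r=\Big\{\eta_k\to0\ \text{ and }\ \sum\alpha_k\tau_k^2/r_k<\infty\Big\}$$
does not depend on $K$. For $\epsilon>0$, consider the closed convex cone
$$C_\epsilon=\{(u,s+\mathrm it):u\ge0,\ s\le0,\ \epsilon t^2\le-2us\}.$$
For $K=C_\epsilon$, the coordinate $u$ never decreases, and its increments record the squared sampling errors.

**Lemma 4:** Let $K=C_\epsilon$. Suppose that, on some path, $x_k=(u_k,v_k)$ satisfies (2) for all large $k$ and converges to $(\bar u,0)$ with $\bar u\ge0$. Then this path belongs to $G_r$.

*Proof:* Let $w_k=(u_{k-1},\bar\zeta_kv_{k-1}+r_k)$, and write
$$P_k=\Pi_{C_\epsilon}[w_k]=(\lambda_k,s_k+\mathrm it_k),\qquad N_k=w_k-P_k=(-\nu_k,\rho_k+\mathrm i\sigma_k).$$
Since $C_\epsilon$ is a cone, $N_k^TP_k=0$ and $N_k^Ty\le0$ for all $y\in C_\epsilon$. The projection of $(\bar u,r_k)$ on $C_\epsilon$ is $(\bar u,0)$. By nonexpansiveness, $P_k\to(\bar u,0)$ and $\rho_k-r_k\to0$. In particular, $r_k/2\le\rho_k\le2r_k$ for large $k$.

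In these coordinates, (2) gives

$$u_k=u_{k-1}+\alpha_k\nu_k,\qquad v_k+\eta_k=(1-\alpha_k)(v_{k-1}+\eta_{k-1})+\alpha_k\zeta_k(s_k+\mathrm it_k).\tag{10}$$

Test $N_k$ against the points $(1,-\epsilon t^2/2+\mathrm it)\in C_\epsilon$ and maximize over $t$. This gives $\nu_k\ge\sigma_k^2/(2\epsilon\rho_k)$. Since $u_k$ converges,

$$\sum\alpha_k\sigma_k^2/r_k<\infty.\tag{11}$$

Orthogonality gives $t_k\sigma_k=\lambda_k\nu_k+|s_k|\rho_k\ge|s_k|\rho_k$. Together with $\epsilon t_k^2\le2\lambda_k|s_k|$, this yields
$$|t_k|\le\frac{2\lambda_k|\sigma_k|}{\epsilon\rho_k},\qquad|s_k|\le\frac{|t_k||\sigma_k|}{\rho_k}.$$
Thus $|s_k+\mathrm it_k|=O(|\sigma_k|/r_k)$, and (11) implies $\sum\alpha_k|s_k+\mathrm it_k|^2<\infty$.

By (10) and Lemma 1, $v_k+\eta_k\to0$ and $\sum\alpha_k|v_{k-1}+\eta_{k-1}|^2<\infty$. Hence $\eta_k\to0$. Finally, $\mathrm{Im}(\bar\zeta_kv_{k-1})=t_k+\sigma_k$, so
$$|\tau_k|\le|t_k|+|\sigma_k|+|v_{k-1}+\eta_{k-1}|.$$
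As $r_k\ge1$, the series $\sum\alpha_k\tau_k^2/r_k$ converges. ∎

Each cone detects only the component of $\eta_{k-1}$ orthogonal to $\zeta_k$. A cubic potential recovers the other component, whatever the order of the samples.

**Lemma 5:** If $r$ is bounded, then on $G_r$ we have $\sum\alpha_k|\eta_{k-1}|^2<\infty$ and $\sum\alpha_k^3<\infty$.

*Proof:* Let $r\le M$, and take $k$ so large that $|\eta_{k-1}|\le1/2$. Write $\bar\zeta_k\eta_{k-1}=\xi+\mathrm i\tau_k$. Then $\bar\zeta_k\eta_k=\xi'+\mathrm i(1-\alpha_k)\tau_k$, where
$$\frac{\alpha_k}2\le\xi'-\xi=\alpha_k(r_k-\xi)\le(M+1)\alpha_k.$$
Because $\zeta_k^3=1$,
$$\mathrm{Re}(\eta_k^3)-\mathrm{Re}(\eta_{k-1}^3)=\xi'^3-\xi^3-3\tau_k^2\big((1-\alpha_k)^2\xi'-\xi\big).$$
The number $\xi'^2+\xi'\xi+\xi^2$ is at least $\frac34\xi^2$ and at least $\frac14(\xi'-\xi)^2$. It follows that
$$\max\Big\{\frac38\alpha_k\xi^2,\frac{\alpha_k^3}{32}\Big\}\le\mathrm{Re}(\eta_k^3)-\mathrm{Re}(\eta_{k-1}^3)+3(M+2)\alpha_k\tau_k^2.$$
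On $G_r$ the partial sums of the right side are bounded. Since $|\eta_{k-1}|^2=\xi^2+\tau_k^2$, both claims follow. ∎

### B. Compact Sets

A category argument shows that the unboundedness of the cones is not essential. Let
$$S=[0,1]\times\{0\},\qquad Q=\{(u,v):0\le u\le1,\ \mathrm{Re}\,v\le0,\ |v|\le1\}.$$
Let $\mathscr K$ be the space of compact convex sets $K$ with $S\subseteq K\subseteq Q$. It is complete in the Hausdorff metric. By (9), every $K\in\mathscr K$ generates a family with $X^*=S$.

**Lemma 6:** Fix a radius function $r$. Suppose that for every $K\in\mathscr K$ the iterates started at $0$ converge a.s. to a point of $S$. Then $\Pr(G_r)=1$.

*Proof:* Call $K\in\mathscr K$ *conical* if, for some $\epsilon$, we have $K\subseteq C_\epsilon$ and the two sets coincide near each point $(u,0)$ with $0\le u<1$.

Conical sets are dense in $\mathscr K$. To see this, take $K\in\mathscr K$ and $0<\delta<1$. The set $K_\delta=(1-\delta)K+\delta Q$ lies in $\mathscr K$ and contains $Q\cap\{|v|\le\delta\}$. Hence $K_\delta\cap C_\epsilon$ is conical. As $\epsilon\downarrow0$, these sets increase and cover the interior of the convex body $K_\delta$, so they converge to $K_\delta$. Also, $K_\delta\to K$ as $\delta\downarrow0$.

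Let $K$ be conical, and suppose $x_k\to(\bar u,0)$ with $0\le\bar u<1$. With $w_k$ as in Lemma 4, we have $\Pi_{C_\epsilon}[w_k]\to(\bar u,0)$. This projection eventually lies in $K$, and it then equals $\Pi_K[w_k]$. By Lemma 4 the path belongs to $G_r$. Thus $u_k\to1$ a.s. on the complement $G_r^c$.

The reflection $u\mapsto1-u$ induces an isometry of $\mathscr K$, and the preceding argument does not use the starting point. So for the reflections of conical sets, which are also dense, $u_k\to0$ a.s. on $G_r^c$.

Now put $\Lambda_k(K)=\mathsf E[u_k\mathbf 1_{G_r^c}]$. We have $u_k\in[0,1]$, and $\Pi_K[x]$ is jointly continuous in $K$ and $x$. By dominated convergence, each $\Lambda_k$ is continuous, and $\Lambda_k$ converges pointwise to a function $\Lambda$. This function equals $\Pr(G_r^c)$ on one dense set and $0$ on another. By Baire's theorem, a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. Hence $\Pr(G_r^c)=0$. ∎

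We can now state the full characterization.

**Theorem 2:** Under Assumptions 1 and 2, the following are equivalent:

(i) Condition (T) holds.

(ii) Method (2) decides every family, in every dimension.

(iii) For every family of compact sets in $\mathbb R^3$ with $X^*\neq\emptyset$, the iterates started at $0$ converge a.s. to a point of $X^*$.

*Proof:* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). By Lemma 6, $\Pr(G_r)=1$ for every radius function. By Lemma 5, $\sum\alpha_k^3<\infty$ a.s., and the real and imaginary parts of $r\zeta$ are tracked whenever $r$ is bounded.

We first treat bounded functions. Let $r_0=c/\mu(A_j)$ on $A_j$, where $c\ge1$. The functions $\mathrm{Re}(r_0\zeta)$, $\mathrm{Im}(r_0\zeta)$ and $1$ span the indicators of $A_1,A_2,A_3$, so these indicators are tracked. Next let $\varphi$ be bounded, have mean zero, and vanish outside one set $A_j$. For large $c$, the function $r_0+\varphi$ is also a radius function. By subtraction, $\varphi\zeta$ is tracked, and hence so is $\varphi$. By linearity, every bounded function is tracked.

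Now let $\varphi\in L^2(\mu)$ be nonnegative and vanish outside $A_1$. Choose a radius function $r$ that equals $c+\varphi$ on $A_1$, with $c$ large, and is constant on each of $A_2$ and $A_3$. The function $\mathrm{Im}\,\gamma$ is bounded, hence tracked. Put $b_k=\mathrm{Re}\,\eta_k$, so that $b_k\to0$ a.s. When $\omega_k\notin A_1$,
$$\tau_k=-\tfrac12\mathrm{Im}\,\eta_{k-1}\pm\tfrac{\sqrt3}2b_{k-1}.$$
Since $\Pr(G_r)=1$, it follows that $\sum_{\omega_k\notin A_1}\alpha_kb_{k-1}^2<\infty$ a.s. For these $k$ we also have $|b_k-b_{k-1}|=O(\alpha_k)$. Therefore
$$|b_k^3-b_{k-1}^3|=O(\alpha_kb_{k-1}^2+\alpha_k^3),$$
which is summable over them.

For large $k$ with $\omega_k\in A_1$, we have $b_k-b_{k-1}\ge\alpha_k/2$, and so $b_k^3-b_{k-1}^3\ge\frac38\alpha_kb_{k-1}^2$. Telescoping $b_k^3$ now gives $\sum_k\alpha_kb_{k-1}^2<\infty$ a.s. Thus $\mathrm{Re}\,\gamma$ is tracked. It differs from $\varphi$ by a bounded function, so $\varphi$ is tracked.

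The same argument applies after relabeling $A_1,A_2,A_3$. Linearity then gives (T). ∎

### C. Two Sets

Assumption 2 cannot be dropped, because for two sets the exact criterion is weaker. The two-set case is also exceptional for cyclic projections [1].

**Proposition 3:** Let $\mathscr I=\{1,2\}$. The method decides every family if and only if $q_k\to\mu$ a.s.

*Proof:* For $X_1=\{0\}$ and $X_2=\{1\}$ in $\mathbb R$, Lemma 1 gives $x_k-q_k(\{2\})\to0$. This proves necessity.

For sufficiency, Proposition 1 allows us to assume $X^*\ne\emptyset$. We use the notation of the proof of Proposition 2, noting that $\eta_k\to0$. Let $z_j=\Pi_j[z]$. The point $z$ is a strict convex combination of $z_1$ and $z_2$, so $\Pi_j$ maps the segment $[z_1,z_2]$ to $z_j$. The point $z-\eta_{k-1}=q_{k-1}(\Pi[z])$ lies on this segment.

Put $D_k=d_k+\eta_{k-1}$. Firm nonexpansiveness at $x_{k-1}$ and $z-\eta_{k-1}$ gives $\|c_k\|^2\le\|y_{k-1}-z\|^2-\|D_k\|^2$. By (5),
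$$\|y_k-z\|^2\le\|y_{k-1}-z\|^2-\alpha_k\|D_k\|^2.$$
So $\|x_k-z\|$ converges for each $z\in X^*$, and $\sum\alpha_k\|D_k\|^2<\infty$.

Each $d_\omega$ is 1-Lipschitz, so $T_k=q_k(\|d(y_k)\|)$ satisfies
$$T_k\le(1-\alpha_k)T_{k-1}+2\alpha_k(\|D_k\|+\|\eta_{k-1}\|).$$
Applying Lemma 1 to the two inputs separately gives $\liminf T_k=0$. Hence some cluster point $\bar x$ has $d_1(\bar x)=d_2(\bar x)=0$. Then $\nabla\mathscr R(\bar x)=\mu(g)=0$, and taking $z=\bar x$ shows that $x_k\to\bar x$. ∎

## V. SAMPLING RULES AND CONVERGENCE RATE

### A. Random Sampling

Condition (T) can be verified from second moments alone.

**Proposition 4:** Let the stepsizes be deterministic. Condition (T) holds in each of the following cases, where $\varphi$ ranges over the mean-zero functions in $L^2(\mu)$ and $B$ may depend on $\varphi$.

(a) $\sum\alpha_k^2<\infty$, and $\sum_l|\mathsf E[\varphi(\omega_j)\varphi(\omega_l)]|\le B$ for all $j$.

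(b) For some $\theta\in[0,1)$, we have $\mathsf E\big[\big(\sum_{j=k+1}^{k+l}\varphi(\omega_j)\big)^2\big]\le Bl^{2\theta}$ for all $k\ge0$ and $l\ge1$, and $\alpha_k=k^{-p}$ with $1/(3-2\theta)<p\le1$.

*Proof:* We have $e_k(\varphi)=\sum_{j\le k}w_{jk}\varphi(\omega_j)$, where $w_{jk}=\alpha_j\prod_{l=j+1}^k(1-\alpha_l)$.

(a) Let $W_k=\sum_jw_{jk}^2$. Then $\mathsf E[e_k(\varphi)^2]\le BW_k$, and

$$W_k\le(1-\alpha_k)W_{k-1}+\alpha_k^2.\tag{12}$$

Summing gives $\sum\alpha_kW_{k-1}\le\sum\alpha_k^2$. So the series in (T) has finite expectation.

(b) Since $1/\alpha_{j+1}\le1/\alpha_j+1$, the differences $\Delta_j=w_{jk}-w_{j-1,k}$ are nonnegative, where $w_{0k}=0$. They satisfy $\sum_j\Delta_j=\alpha_k$ and $\sum_j\Delta_j(k-j+1)\le1$. Also, $e_k(\varphi)=\sum_j\Delta_j\sum_{l=j}^k\varphi(\omega_l)$. The Minkowski and Hölder inequalities give
$$\mathsf E[e_k(\varphi)^2]^{1/2}\le\sqrt B\sum_j\Delta_j(k-j+1)^\theta\le\sqrt B\,\alpha_k^{1-\theta}.$$
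The claim follows because $\sum k^{-p(3-2\theta)}<\infty$. ∎

Case (a) covers pairwise independent samples with law $\mu$ on any index space. Thus Theorem 1 contains Propositions 2 and 3 of [13]. (Finitely many stepsizes above 1 are handled by starting later.) Case (a) also covers irreducible aperiodic finite Markov chains with stationary law $\mu$, from any initial state. Case (b) with $\theta>1/2$ allows long-range dependence.

For i.i.d. samples, square summability is necessary.

**Proposition 5:** Let Assumptions 1 and 2 hold. Let the $\omega_k$ be i.i.d. with law $\mu$, and let the stepsizes be deterministic with $\sum\alpha_k^2=\infty$. Take $r=1/\mu(A_j)$ on $A_j$.

(a) For the three cones generated by $C_1$ and $r$, we have $X^*\neq\emptyset$, yet almost surely the iterates fail to converge from every $x_0$.

(b) For the three compact sets generated by some $K\in\mathscr K$ and $r$, the iterates started at $0$ fail to converge with positive probability.

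*Proof:* Put $\Sigma_N=\sum_{k\le N}\alpha_k^2$. Expanding $|\eta_k|^2$, using $|\gamma|\ge1$, and summing, we obtain
$$|\eta_N|^2+2\sum_{k\le N}\alpha_k|\eta_{k-1}|^2\ge\Sigma_N+\sum_{k\le N}2\alpha_k(1-\alpha_k)\mathrm{Re}\big(\bar\eta_{k-1}\gamma(\omega_k)\big).$$
Both $\gamma$ and $\eta_k$ are bounded by $\max r$. The last sum is therefore a martingale with variance $O(\Sigma_N)$, and the right side tends to infinity in probability. Hence $\sum\alpha_k|\eta_{k-1}|^2=\infty$ a.s., and Lemma 5 gives $\Pr(G_r)=0$.

By (12) and Lemma 1, $W_k\to0$. So Proposition 1 applies, and almost surely every limit of the method is optimal. Part (a) now follows from (9) and Lemma 4, and part (b) from Lemma 6. ∎

### B. Convergence Rate for Finite Families

For finite index sets the result is deterministic, and it comes with a rate.

**Proposition 6:** Let $\mathscr I$ be finite, and fix a path satisfying (3). On this path, for every family and every $x_0$, the iterates converge if and only if $X^*\ne\emptyset$. In that case the limit is optimal, and
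$$\sum\alpha_k(\mathscr R(x_{k-1})-\mathscr R^*)<\infty.$$
Consequently, the averages $\hat x_t=\sum_{k\le t}\alpha_kx_{k-1}/\sum_{k\le t}\alpha_k$ satisfy $\mathscr R(\hat x_t)-\mathscr R^*=O\big(1/\sum_{k\le t}\alpha_k\big)$.

*Proof:* The proof of Lemma 2 gives $q_k\to\mu$ on this path. Together with (3), this supplies, for all families at once, every property of the path used in Propositions 1 and 2.

For large $k$ we have $q_k\ge\mu/2$, so $\mu(H(y_k))\le2U_k$. Lemma 3(d) then gives $\mathscr R(x_k)-\mathscr R^*\le2U_k+\|\eta_k\|^2$. Summability follows from (8), and the bound for $\hat x_t$ follows by convexity. ∎

Thus, for finite $\mathscr I$ under the hypotheses of [13], the sets may even be chosen after the entire sample sequence has been seen.

As an example, take $m\ge3$ and $\alpha_k=1/k$, so that $q_k$ is the ordinary empirical distribution. If a deterministic index sequence has $\|q_k-\mu\|\asymp(\log k)^{-\beta}$, the method decides every family exactly when $\beta>1/2$.

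## VI. DISCUSSION

With three or more indices, Condition (T) describes exactly when the diminishing-stepsize method both finds a solution and detects its existence. With two indices, convergence of the discounted frequencies is the exact condition. These criteria concern all families together, and a particular family may need less. It remains open here to characterize the families for which $q_k\to\mu$ is enough, and to replace the category argument of Lemma 6 by an explicit compact example.
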